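# How Far Can MEG–fMRI Fusion Zoom? Exact Identifiability Thresholds for Band-limited Brain Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

How many time ticks can be recovered from one fMRI frame? BRAINZOOM (Fu et al.) fuses MEG, which is linear in the neural activity, with fMRI, which it models as linear in the *square* of the activity. We ask when such data determine the activity. We assume noiseless data, a causal hemodynamic response, and activity that is spatially band-limited on a $D$-dimensional torus, $D\ge2$. Let a frame span $q$ ticks, let the band contain $L$ modes, and let the doubled band contain $\hat L$. For all sufficiently large bandwidths, with $m$ generic sensors and $n\ge L$ generic voxels, almost every signal is determined if and only if $m\ge q$ and $qm+\min(n,\hat L)>qL$. In three dimensions and with enough voxels, *(a) a zoom factor of up to seven* needs only $q$ sensors, *(b) a factor of eight* needs about $1.5L^{2/3}$, and *(c) any larger factor* needs a fixed fraction of $L$. Behind (a) is an algebraic theorem: a generic sum of fewer than $2^D$ squares of forms of large degree in $D+1$ variables determines the forms up to an orthogonal transformation.

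## 1 Introduction

MEG samples the brain quickly at a few sensors, and fMRI samples it slowly at many voxels. BRAINZOOM [9] combines the two into an image that is fine in both space and time. Its authors prove that the limit points of their algorithm are stationary, and they find that a smoothness prior works best in simulation. They do not determine when the data single out the true image.

If both modalities were linear, fMRI would not help to single it out. A spatial map invisible to MEG, multiplied by a time course invisible to fMRI, is invisible to both. So MEG would have to determine every admissible map by itself.

The square in the fMRI model changes this. Squaring doubles the spatial bandwidth along each of the $D$ axes. A frame therefore holds about $2^D$ times as many independent numbers as one map does, which might be enough for several maps. Counting cannot settle the matter, since sums of squares have symmetries and may have further, distant decompositions. We show that the count is right once one symmetry is accounted for. Our contributions are the following.

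- **Exact Threshold**: For noiseless band-limited signals of large bandwidth, Theorem 1 gives a necessary and sufficient condition on the numbers of generic sensors and voxels. The uniqueness is global and holds for almost every signal.
- **Zooming with Few Sensors**: If $q<2^D$ and the voxels resolve the doubled band, *every* lead field of rank at least $q$ on the band suffices. The unknown scale between the modalities is then determined too.
- **Uniqueness of Sums of Squares**: Theorem 2 proves generic uniqueness for all $q<2^D$ in large degree. This range is optimal. The best general range we know of in earlier work is $q\le D+1$ [16].

| Zoom factor | Sensors, if fMRI were linear | Sensors, with quadratic fMRI |
|---|---|---|
| $2\le q\le7$ | $L$ | $q$ |
| $q=8$ | $L$ | $\sim\frac32L^{2/3}$ |
| $q\ge9$ | $L$ | $\sim(1-8/q)L$ |

Table 1: Least number of generic sensors for $D=3$, fixed $q$, large bandwidth and $n\ge\hat L$ generic voxels.

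## 2 Background and Related Work

**Multi-modal Fusion:** Matrix and tensor methods for brain data are surveyed in [14]. For hyperspectral fusion, identifiability is known under low-rank tensor models [13]. There both measurements are linear, and the prior ties the two resolutions together. Our prior leaves the maps at different ticks unrelated.

**Phase Retrieval:** One real band-limited function is determined up to sign by its magnitudes at twice the Nyquist rate per axis [1]. Millane and Chen [15] study the recovery of several objects from averaged intensities, using a ratio of constraints to unknowns together with simulations. That ratio is the closest precedent for our count. A generic point of a variety is determined by one more generic linear measurement than its dimension [3]. This does not apply to MEG, which reuses the same sensors at every tick.

**Sums of Squares:** A generic form of even degree in $D+1$ variables is a sum of $2^D$ squares, and in large degree no fewer will do [8]. Decompositions with fewer squares are studied in [6, 16]. Ottaviani and Turatti [16] prove generic uniqueness up to the orthogonal group for $q\le D+1$, and check finitely many further cases by computer. They also obtain the expected dimension for $q$ up to about $2D$. We use their criterion, condition (R2) below.

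The dimension statement is a case of Fröberg's conjecture [7], in twice the degree of the generators. Boij, Dannetun and Lundqvist [2] reach one degree lower when the number of variables is large. A computer-assisted theorem of Wang [18] gives the dimension statement for $D=3$, $q=6$ in large degree.

**Rigidity:** We borrow two devices from graph rigidity: comparing differentials along a generic fiber [4], and a parity argument for non-uniqueness [11].

## 3 Proposed Analysis

### 3.1 Notations & Modeling Assumptions

We model smoothness as a band limit. Let $V_d$ be the space of real trigonometric polynomials on the $D$-torus with frequencies in $\{-d,\dots,d\}^D$. Put
$$L=\dim V_d=(2d+1)^D,\qquad \hat L=\dim V_{2d}=(4d+1)^D .$$

A *layout* is a list of $n$ voxel positions. It *resolves* a space of functions if no nonzero member vanishes at all voxels. All layouts are assumed to resolve $V_d$, so $n\ge L$. The regular grid with $4d+1$ points per axis resolves $V_{2d}$.

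There are $K$ frames of $q$ ticks each, and we call $q$ the *zoom factor*. Column $i$ of the activity $\boldsymbol Z\in\mathbb R^{n\times qK}$ holds the voxel values of a map $z_i\in V_d$. The measurements are those of [9]:
$$\boldsymbol X_t=\boldsymbol T_t\boldsymbol Z,\qquad \boldsymbol X_s=\sigma|\boldsymbol Z|^2\boldsymbol T_s. \tag{3.1}$$
Here $|\cdot|^2$ acts entrywise, and $\sigma>0$ is known unless stated otherwise. The lead field $\boldsymbol T_t\in\mathbb R^{m\times n}$ induces a linear map $A:V_d\to\mathbb R^m$.

The known matrix $\boldsymbol T_s\in\mathbb R^{qK\times K}$ is *causal*:
$$(\boldsymbol T_s)_{ij}=0\ \text{ for } i>qj,\qquad (\boldsymbol T_s)_{ij}>0\ \text{ for } q(j-1)<i\le qj. \tag{3.2}$$
Its other entries are arbitrary. This covers block averaging, and the Gamma response of [9] when each frame is taken just after its last tick.

### 3.2 Problem formulation

We call $\boldsymbol Z$ *identifiable* if no other activity with maps in $V_d$ gives the same data. "Almost every" refers to Lebesgue measure.

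It is enough to study one frame. Absorb the positive weights in (3.2) into the maps of that frame, giving a row $f=(f_1,\dots,f_q)\in V_d^q$. The one-frame problem is to recover $f$ from
$$Af=(Af_1,\dots,Af_q)\quad\text{and the voxel values of}\quad \Sigma(f)=\sum_{i=1}^qf_i^2\in V_{2d}. \tag{3.3}$$
If (3.3) determines almost every $f$, we recover the first frame, subtract its contribution from the later ones, and repeat. If it determines almost no $f$, we can change the last $q$ maps without changing the data.

### 3.3 Identifiability threshold

**Theorem 1** *Fix $D\ge2$ and $q\ge1$. There is a $d_0=d_0(D,q)$ such that the following holds for all $d\ge d_0$, all $K$ and every causal $\boldsymbol T_s$. Consider the condition*
$$m\ge q\qquad\text{and}\qquad qm+\min(n,\hat L)>qL. \tag{3.4}$$

*1) If (3.4) fails, then for every layout and every $\boldsymbol T_t$, almost no $\boldsymbol Z$ is identifiable.*

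*2) If (3.4) holds, then for almost every layout and almost every $\boldsymbol T_t$, almost every $\boldsymbol Z$ is identifiable. Any fixed layout that resolves $V_{2d}$ may also be used.*

*3) If $q<2^D$, the layout resolves $V_{2d}$ and $\operatorname{rank}A\ge q$, then almost every $\boldsymbol Z$ is identifiable. In this case $\sigma$ may be unknown, and it is determined as well.*

*One can take $d_0(3,5)=3$ and $d_0(3,8)=6$.*

The proof is in Appendix B. When $n\ge\hat L$, the least number of sensors is
$$m^\star=\max\{q,\ \lfloor L-\hat L/q\rfloor+1\}.$$
As $d\to\infty$, this equals $q$ for $q<2^D$. It is asymptotic to $\frac D2L^{1-1/D}$ for $q=2^D$, and to $(1-2^D/q)L$ for $q>2^D$. So a bounded number of sensors allows a three-fold zoom on a sheet and a seven-fold zoom in a volume, and no more.

### 3.4 Uniqueness Properties

The fMRI frame is unchanged when $f$ is replaced by $fQ$ with $Q$ orthogonal. For $q<2^D$ this is the only ambiguity, and the role of MEG is to fix $Q$.

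Below, *generic* means in a nonempty Zariski-open set. We write $F$ for the span of $f_1,\dots,f_q$, and a product of subspaces means the span of the products.

**Theorem 2** *Let $D\ge2$ and $q<2^D$. There is an $e_0$, depending only on $D$, with the following property. Let $e\ge e_0$, and let $R$ be a standard graded Cohen–Macaulay $\mathbb C$-algebra of Krull dimension $D+1$, such as $\mathbb C[x_0,\dots,x_D]$. Then for generic $f\in R_e^q$:*

*1) $\dim FR_e=q\dim R_e-\binom q2$.*

*2) Every $f'\in R_e^q$ with $\Sigma(f')=\Sigma(f)$ equals $fQ$ for a matrix $Q$ with $QQ^T=I$.*

*For $D=3$ and $q=5$, it suffices that $e\ge6$.*

The proof is in Appendix A. For the polynomial ring, both statements fail when $q\ge2^D$ and $e$ is large, because then $q\dim R_e-\binom q2>\dim R_{2e}$.

**Remark.** Suppose the regularizer in the split objective of BRAINZOOM [9, eq. (3.4)] is replaced by the band-limit constraint. A point of zero cost is a solution of (3.1) with $\sigma=\tau^{-2}$, after rescaling the activity by $\tau$. In the setting of part 3 of Theorem 1, the global minimizers for almost every $\boldsymbol Z$ therefore return exactly $\pm\sqrt\sigma\,\boldsymbol Z$.

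## 4 A Worked Example

The simulation in [9] has $n=16384$ voxels, $m=248$ sensors and $q=5$. We borrow only these counts, and place generic voxels in a 3-torus. The largest bandwidth with $\hat L\le n$ is $d=6$, for which $L=2197$ and $\hat L=15625$.

At $q=5$, any five sensors that are independent on the band determine almost every signal. Linear fusion would need 2197 sensors. Quadratic fusion without a prior would need at least 13108, by the proof of Proposition 4 with $\mathbb R^n$ in place of $V_d$.

At $q=8$, the threshold is $m^\star=244$. This many generic sensors also suffice for $q<8$, since an ambiguity in (3.3) persists when arbitrary maps are appended. For $q\ge9$, Proposition 4 requires at least 461 sensors. With 248 generic sensors, the largest zoom factor at this bandwidth is therefore exactly eight.

## 5 Conclusions

The nonlinearity that makes BRAINZOOM hard to optimize is also what allows its data to determine the image. For noiseless, generic, band-limited signals of large bandwidth, we obtained:

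- **An exact threshold** in terms of sensors, voxels, modes and zoom factor.
- **A transition at $q=2^D$**, below which $q$ sensors suffice when the voxels resolve the doubled band.
- **A uniqueness theorem** for sums of fewer than $2^D$ squares.

These are uniqueness results. We give no noise bounds and no algorithm that is guaranteed to find the solution, and $d_0$ is explicit only in some cases. For $q\ge2^D$, a particular physical lead field need not be generic.

# Supplementary Materials

## A Proof of Theorem 2

We use the following standard fact three times.

**Lemma 1** *Let $\Psi:\mathbb C^a\to\mathbb C^b$ be polynomial. For generic $x$, the differential of $\Psi$ has the same image at all points of $\Psi^{-1}(\Psi(x))$.*

*Proof.* By generic smoothness [10, III.10.7], $\Psi$ is smooth over a dense open subset of the smooth locus of its image closure. Above a point $y$ of this subset, the image of the differential is the tangent space at $y$. ∎

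A *syzygy of degree $j$* of $f$ is a tuple $g\in R_j^q$ with $\sum f_ig_i=0$. The *Koszul syzygies* are the tuples $fC$ with $C$ constant and skew-symmetric. Call a linearly independent $f\in R_e^q$ *rigid* if:

- **(R1)** every syzygy of degree $e$ is Koszul;
- **(R2)** every $g\in R_e$ with $gR_e\subseteq FR_e$ lies in $F$.

Condition (R1) is part 1 of the theorem. It is a maximal-rank condition, so it is open. Where it holds, the spaces $R_{2e}/FR_e$ form a vector bundle, and (R2) says that the bundle map $R_e/F\to\operatorname{Hom}(R_e,R_{2e}/FR_e)$ is injective. Thus rigidity is open.

Rigidity of a generic $f$ implies part 2. Indeed, if $\Sigma(f')=\Sigma(f)$, Lemma 1 gives $F'R_e=FR_e$, where $F'$ is the span of $f'$. By (R2), $f'=fQ$ for some matrix $Q$. Then $f(QQ^T-I)$ is a syzygy, so the symmetric matrix $QQ^T-I$ is skew by (R1), and vanishes.

It remains to find one rigid tuple. We first work in $S=\mathbb C[x_0,\dots,x_D]$. Put
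$$s_j=\dim S_j=\binom{j+D}{D},\qquad \bar s_j=s_j-s_{j-1}=\binom{j+D-1}{D-1},$$
with both zero for $j<0$. Write $\operatorname{Syz}(f)_j$ for the syzygies of degree $j$.

**Proposition 1** *If $q<2^D$, then generic $f\in S_e^q$ satisfies $\dim\operatorname{Syz}(f)_{e+1}\le ce^{D-2}$, where $c$ does not depend on $e$.*

*Proof.* By semicontinuity, one tuple for each $e$ suffices. Take general quadrics $G_1,\dots,G_D$ and let
$$Y_r=\{G_{r+1}=\dots=G_D=0\}\subseteq\mathbb P^D .$$
By Bertini's theorem, $Y_r$ is smooth of dimension $r$. It is connected for $r\ge1$, and $Y_0$ consists of $2^D$ points. Choose $q$ of these points, and let $f_i$ be the $e$-th power of the linear form dual to the $i$-th one.

By apolarity [5], the annihilator of $f_iS_{e+1}$ is the space of forms of degree $2e+1$ that vanish to order at least $e+2$ at the $i$-th point. Let $\Gamma$ be the union of these $q$ fat points. Its length is $qs_{e+1}$, so
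$$\dim\operatorname{Syz}(f)_{e+1}=h^1(\mathbb P^D,\mathcal I_\Gamma(2e+1)).$$

For $r\ge1$, let $\tilde Y_r$ be the blow-up of $Y_r$ at the $q$ points. Let $H$ be the hyperplane class and $E$ the sum of the exceptional divisors. Put
$$P=2H-E,\qquad a_r(k)=h^1(\tilde Y_r,kP-3H).$$
The number we want is $h^1(\tilde Y_D,(2e+1)H-(e+2)E)=a_D(e+2)$.

For $r\ge2$, the variety $\tilde Y_{r-1}$ is a divisor of class $P$ on $\tilde Y_r$. The restriction sequence gives
$$a_r(k)\le a_r(k-1)+a_{r-1}(k).$$
On the smooth connected curve $\tilde Y_1=Y_1$, the degree of $P$ is $2^D-q>0$. Hence $a_1(k)=0$ for large $k$. By induction, $a_r(k)=O(k^{r-2})$ for $r\ge2$. ∎

The next proposition is the main step. It shows that a failure of (R2) would force many more syzygies than this.

**Proposition 2** *Fix $c$, and let $e$ be sufficiently large. Every $f\in S_e^q$ with $\dim\operatorname{Syz}(f)_{e+1}\le\kappa:=ce^{D-2}$ satisfies (R2).*

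*Proof.* Multiplication by $x_0$ is injective, so $\dim\operatorname{Syz}(f)_j\le\kappa$ for all $j\le e+1$. Moreover $\operatorname{Syz}(f)_j=0$ for $j\le e/2$. Otherwise the multiples of one syzygy would span a space of dimension $s_{e+1-j}>\kappa$ in degree $e+1$.

Suppose $g\in S_e$ and $gS_e\subseteq FS_e$. Let $M\subseteq S^{q+1}$ be the syzygy module of $(g,f_1,\dots,f_q)$, with coordinates numbered from $0$. Projection of $M$ to coordinate $0$ has kernel $\operatorname{Syz}(f)$ and is onto $S_e$ in degree $e$. Therefore
$$\dim M_e\ge s_e,\qquad \dim M_{e+1}\le s_{e+1}+\kappa. \tag{A.1}$$

Let a bar denote the image modulo a nonzero linear form. Since $S^{q+1}/M$ is torsion-free, $\dim\bar M_j=\dim M_j-\dim M_{j-1}$. By (A.1),
$$\dim\bar M_{e+1}\le\bar s_{e+1}+\kappa. \tag{A.2}$$

*Step 1: $M$ starts in low degree.* The ratio $\dim\bar M_j/\bar s_j$ is nondecreasing in $j$. To see this, pass to an initial module, which is a direct sum of monomial ideals in $D$ variables. Choose a uniform monomial $x^\alpha$ of degree $j$, and multiply it by $x_i$ with probability $(\alpha_i+1)/(j+D)$. The result is a uniform monomial of degree $j+1$, and membership in an ideal is preserved. This proves the claim.

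Put $\eta=\kappa/\bar s_{e+1}=O(1/e)$. By (A.2), $\dim\bar M_j\le(1+\eta)\bar s_j$ for $j\le e+1$. Let $a$ be the least degree with $M_a\ne0$. Summing over $a\le j\le e$ gives
$$s_e\le\dim M_e\le(1+\eta)(s_e-s_{a-1}).$$
Thus $s_{a-1}\le\eta s_e$, and so $a=O(e^{1-1/D})=o(e)$.

Choose a nonzero $v\in M_a$. Its entries have no common factor, by minimality of $a$. Also $v_0\ne0$, because $\operatorname{Syz}(f)_a=0$. If $a=0$, then $g\in F$ and we are done.

*Step 2: $a\ge1$ is impossible.* Put $\mu_j=\dim(M/Sv)_j=\dim M_j-s_{j-a}$. The map $y\mapsto v_0y-y_0v$ sends $M_j$ into $\operatorname{Syz}(f)_{j+a}$. Its kernel is $(Sv)_j$, since the entries of $v$ have no common factor. Together with (A.1), this gives
$$\mu_{e-a}\le\kappa,\qquad \mu_e\ge s_e-s_{e-a}\ge a\,\bar s_{e+1-a}. \tag{A.3}$$

The common zeros of the entries of $v$ have codimension at least two. Take the linear form general, so that the entries of $\bar v$ again have no common factor. Then $\bar S^{q+1}/\bar S\bar v$ is torsion-free, and so is its submodule $\bar M/\bar S\bar v$. The Hilbert function of this submodule,
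$$b_j=\dim\bar M_j-\bar s_{j-a}=\mu_j-\mu_{j-1},$$
is therefore nondecreasing. By (A.2) and (A.3),
$$a\,\bar s_{e+1-a}\le\mu_e\le\kappa+a\,b_{e+1}\le\kappa+a\,(\kappa+\bar s_{e+1}-\bar s_{e+1-a}).$$
Dividing by $a$ gives $2\bar s_{e+1-a}\le\bar s_{e+1}+2\kappa$. This is false for large $e$, because $a=o(e)$ and $\kappa=o(\bar s_{e+1})$. ∎

**Proposition 3** *If $q<2^D$ and $e$ is large, then generic $f\in S_e^q$ is rigid. For $D=3$ and $q=5$, this holds for all $e\ge6$.*

*Proof.* Propositions 1 and 2 give (R2). For (R1), let $\phi_f(g)=\sum f_ig_i$ on $S_e^q$. The rank of $\phi_f$ is maximal at a generic $f$.

Let $g\in\ker\phi_f$ and $h\in S_e^q$. Then $\phi_h(g)\in FS_e$, since otherwise $\phi_{f+th}$ would have larger rank for small $t\ne0$. Hence $g_iS_e\subseteq FS_e$ for every $i$, and (R2) gives $g=fC$ for a constant matrix $C$.

The products $f_if_j$ with $i\le j$ are generically independent, as the example $f_i=x_0^{e-2^i}x_1^{2^i}$ shows for $e\ge2^q$. So $C$ is skew, which proves (R1).

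For $D=3$ and $q=5$, take $f=(x_0^e,\dots,x_3^e,\ell^e)$ with $\ell=x_0+\dots+x_3$. Let $B=S/(x_0^e,\dots,x_3^e)$. By Stanley's theorem [17], the map $\ell^e:B_j\to B_{j+e}$ is injective when $2j+e\le4e-4$. For $e\ge6$ this covers $j\le e+1$. Thus $\dim FS_e=(4s_e-6)+(s_e-4)=5s_e-10$, which is (R1).

For (R2), it suffices that $B/\ell^eB$ has no socle in degrees $e\le j<2e$ (compare [18, Lemma 2.1]). Suppose $g\in B_j$ and $x_ig=\ell^eb_i$ for all $i$. Injectivity gives $x_kb_i=x_ib_k$. So $(b_i)$ represents a class in $\operatorname{Tor}_3^S(B,\mathbb C)$ of degree at most $e+3$. That module is concentrated in degree $3e$, so $b_i=x_ib$ for some $b$. Then $g-\ell^eb$ lies in the socle of $B$, which is concentrated in degree $4e-4>j$. Hence $g=\ell^eb$. ∎

**Passing from $S$ to $R$.** Choose a linear Noether normalization $S\subseteq R$. Since $R$ is Cohen–Macaulay, $R=\bigoplus_kS\theta_k$ is free, with $\theta_0=1$ and $a_k=\deg\theta_k\ge1$ for $k\ge1$. Take a rigid $f\in S_e^q$, and assume $s_{e-1}>\binom q2$. This holds for large $e$, and for $D=3$, $q=5$, $e\ge6$.

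First observe that if $a\ge1$, $u\in S_{e-a}$ and $uS_a\subseteq F$, then $u=0$. Otherwise $F$ contains $x_0u'$ and $x_1u'$ with $u'=x_0^{a-1}u$. This yields a nonzero syzygy of degree $1$, whose multiples contradict (R1).

A syzygy in $R_e^q$ splits into syzygies over $S$ of degrees $e-a_k$. For $k\ge1$, multiplying such a component by $S_{a_k}$ gives Koszul syzygies, whose entries lie in $F$. By the observation, the component vanishes. So (R1) holds in $R$.

Now let $g=\sum g_k\theta_k\in R_e$ satisfy $gR_e\subseteq FR_e$. Then $g_kS_e\subseteq FS_{e-a_k}$ for each $k$. By (R2) in $S$, we get $g_kS_{a_k}\subseteq F$. So $g_0\in F$, and $g_k=0$ for $k\ge1$. Thus $f$ is rigid in $R$, and Theorem 2 follows. ∎

## B Proof of Theorem 1

By Section 3.2 we may work with (3.3). Part 1 is the following proposition, once $d_0$ is large enough that $L\ge q$.

**Proposition 4** *Suppose that $m<q\le L$, or that $q(L-m)\ge\min(n,\hat L)$. Then for every layout and every $A$, the data (3.3) determine almost no $f$.*

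*Proof.* If $m<q\le L$, the $m\times q$ matrix $Af$ has a real unit null vector $c$. The tuple $f(I-2cc^T)$ has the same data. It differs from $f$ whenever the $f_i$ are independent.

In the second case, let $U\subseteq\mathbb R^n$ be the space of voxel values of $V_{2d}$. The data form a polynomial map
$$\Psi:V_d^q\to(\operatorname{im}A)^q\times U,$$
whose target has dimension at most $qm+\min(n,\hat L)\le qL$. If the generic rank of $d\Psi$ is below $qL$, the constant rank theorem gives a curve of solutions through almost every $f$.

Otherwise source and target have equal dimension. By Lemma 1, $\Psi(f)$ is a regular value for almost every $f$. The map $\Psi$ is proper, since the sum of the voxel values of $\Sigma(f)$ is a positive definite quadratic form in $f$. It is not onto, since these values are nonnegative. So its degree modulo two is zero, and every regular value has an even number of preimages. ∎

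From now on put $e=2d$, and let $R_j$ be the space of complex polynomials in $u_1,\dots,u_D$ of degree at most $j$ in each variable. The ring $R=\bigoplus_jR_j$ is a standard graded normal semigroup ring of dimension $D+1$. It is Cohen–Macaulay by [12].

Substitute $u_k=\exp(\mathrm i\theta_k)$ and shift the frequencies. This identifies the complexifications of $V_d$ and $V_{2d}$ with $R_e$ and $R_{2e}$, compatibly with products. A generic property therefore holds for almost every real tuple.

**Proof of part 3.** Suppose $(f',\sigma')$ and $(f,\sigma)$ give the same data, with $\sigma,\sigma'>0$. Since the layout resolves $V_{2d}$, we have $\sigma'\Sigma(f')=\sigma\Sigma(f)$. For almost every $f$, Theorem 2 gives $f'=\gamma fQ$ with $\gamma=\sqrt{\sigma/\sigma'}$ and $QQ^T=I$. For almost every $f$, the matrix $Af$ also has rank $q$. Then $Af'=Af$ forces $\gamma Q=I$, so $\gamma=1$ and $f'=f$. The first frame thus fixes $\sigma$, and the later frames follow as in Section 3.2. ∎

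For $q\ge2^D$ we need control of all subspaces of $F$. Call a linearly independent $f\in R_e^q$ *balanced* if $FR_e=R_{2e}$ and
$$\dim F'R_e\ge k\hat L/q+q^2\quad\text{for all }F'\subset F\text{ with }0<k=\dim F'<q. \tag{B.1}$$

**Proposition 5** *If $q\ge2^D$ and $e$ is large, then generic $f$ is balanced. For $q=2^D$, it suffices that $e^{D-1}\ge2q^2$.*

*Proof.* Both requirements are open, the second because Grassmannians are complete. It is enough to meet each one separately. The first holds whenever $F$ contains the monomials $u^{e\epsilon}$ with $\epsilon\in\{0,1\}^D$.

*Case $q=2^D$.* Let $F$ be spanned by these monomials. A $k$-dimensional $F'$ has $k$ distinct leading monomials. So $\dim F'R_e$ is at least the number of lattice points in a union of $k$ of the boxes $e\epsilon+[0,e]^D$.

Give each lattice point of $[0,2e]^D$ unit mass, shared equally among the boxes that contain it. By symmetry, each box receives $\hat L/q$. Some selected box shares a facet with an unselected one. That facet has $e^{D-1}$ points lying in no third box, and each gives half its mass to the unselected box. The union therefore has at least $k\hat L/q+e^{D-1}/2$ points.

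*Case $q>2^D$.* Put $a=q-1$, and list $\{0,1\}^D$ as $\epsilon_0,\dots,\epsilon_{2^D-1}$. Let $F$ consist of the polynomials
$$f_\varphi=\sum_ju^{(e-a)\epsilon_j}\,\varphi^{(j)}(u_1),\qquad\deg\varphi\le a,$$
where $\varphi^{(j)}$ is the $j$-th derivative. Take independent $\varphi_1,\dots,\varphi_k$ with $k\le2^D$, and suppose $\sum_if_{\varphi_i}g_i=0$ with $g_i\in R_{e-2a-1}$.

The terms with different $j$ have disjoint monomial supports, so $\sum_i\varphi_i^{(j)}g_i=0$ for every $j$. The Wronskian of the $\varphi_i$ is nonzero, so all $g_i$ vanish. Hence every $F'$ of dimension $k$ satisfies
$$\dim F'R_e\ge\min(k,2^D)\,(e-2a)^D .$$
We have $\hat L=(2e+1)^D$, and $\min(k,2^D)>2^Dk/q$ for $0<k<q$. So (B.1) holds for large $e$. ∎

**Proposition 6** *Suppose that $q\ge2^D$, that generic $f$ is balanced, and that $qm+\hat L>qL$. Then for almost every $(A,f)$, the pair $(Af,\Sigma(f))$ determines $f$.*

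*Proof.* Extra sensors can be ignored, so assume $L-m=\nu:=\lceil\hat L/q\rceil-1$. Then $q\nu<\hat L\le q(\nu+1)$. We work over $\mathbb C$, with $A$ of full rank and $N=\ker A$.

*Step 1: for generic $(A,f)$, no nonzero $g\in F$ satisfies $gR_e\subseteq FN$.* Fix a balanced $f$. Let $U_r$ be the set of $\lambda\in R_{2e}^*$ for which the bilinear form $(g,y)\mapsto\lambda(gy)$ on $F\times R_e$ has rank $r$. Then $U_0=\{0\}$.

For $0<r<q$, each $\lambda\in U_r$ annihilates $F'R_e$ for some $F'\subset F$ of dimension $q-r$. By (B.1),
$$\dim U_r\le r(q-r)+\frac{r\hat L}{q}-q^2\le r\nu+r(q-r+1)-q^2<r\nu .$$

Parametrize $N$ by a basis $(y_1,\dots,y_\nu)\in R_e^\nu$. For fixed $\lambda\in U_r$, the condition $\lambda(FN)=0$ imposes $r\nu$ independent linear equations on this basis. Counting the dimension of the pairs $(\lambda,y)$ gives two facts for generic $N$. The annihilator $(FN)^\perp$ misses $U_r$ for $0<r<q$, and it meets $U_q$ in dimension at most $\hat L-q\nu$.

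On the other hand, $\dim(FN)^\perp\ge\hat L-q\nu>0$. Thus $\dim FN=q\nu$, and $(FN)^\perp$ contains an element of $U_q$. This element shows that $gR_e\not\subseteq FN$ for every nonzero $g\in F$. These two conclusions together are open in $(A,f)$, by the same bundle argument as for rigidity.

*Step 2: global uniqueness.* Apply Lemma 1 to $\Psi(A,f)=(A,Af,\Sigma(f))$. Let $(A,f)$ be generic, and suppose $\Psi(A,f')=\Psi(A,f)$ with $f'\ne f$. Choose a functional $\alpha$ on $R_e$ for which the numbers $c_i=\alpha(f_i'-f_i)$ are not all zero.

Given $v\in R_e$, define $\dot A(y)=\alpha(y)Av$. At $(A,f')$, the differential of $\Psi$ sends $(\dot A,0)$ to $(\dot A,\dot Af',0)$. By Lemma 1, this vector is also in the image of the differential at $(A,f)$. So there is an $\dot f$ with
$$A\dot f_i=\dot A(f_i'-f_i)=c_iAv,\qquad \sum_if_i\dot f_i=0 .$$
Then $\dot f_i-c_iv\in N$, and therefore $(\sum_ic_if_i)\,v\in FN$. This holds for every $v$, contradicting Step 1. ∎

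**Proof of part 2.** Assume (3.4). For almost every $(A,f)$, the pair $(Af,\Sigma(f))$ determines $f$. This follows from part 3 when $q<2^D$, and from Propositions 5 and 6 otherwise. It settles every layout that resolves $V_{2d}$.

For the remaining layouts, fix such a pair with $A$ of full rank, and put $N=\ker A$. Condition (3.4) gives $n>q\dim N$. For each $f'\in f+N^q$ other than $f$, the trigonometric polynomial $\Sigma(f')-\Sigma(f)$ is nonzero. Its zero set therefore has dimension at most $D-1$.

Consider the pairs consisting of such an $f'$ and a layout on which this difference vanishes. They form a semialgebraic set of dimension at most
$$q\dim N+n(D-1)<nD .$$
So almost every layout distinguishes $f$ from all other candidates. Fubini's theorem lets us choose the layout first, then $A$, then $f$. For a layout that resolves $V_d$, the map $\boldsymbol T_t\mapsto A$ is a linear surjection, so the conclusion holds for almost every $\boldsymbol T_t$.

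Finally, $e=2d$. The bound $e\ge6$ in Theorem 2 gives $d_0(3,5)=3$, and the bound $e^2\ge128$ in Proposition 5 gives $d_0(3,8)=6$. ∎
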